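# Convex control invariant sets can need long descriptions even when the maximal one is almost a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control invariant sets in high dimension are often represented as projections of polyhedra whose size grows with a horizon $N$. We show that this growth cannot in general be avoided, even by giving up nearly all of the set. For every $\delta\in(0,1)$ and every large $N$, we construct a controllable single-input system with $n\le\ln^5N$ states and box constraints. Its maximal control invariant set is the $N$-step null-controllable set and lies between $[0,1]^n$ and $[-\delta,1]^n$. Yet every control invariant set with a lifted description by fewer than $N/300$ linear inequalities is contained in $[-\delta,\delta]^n$. The order $N$ is optimal. A second family, based on a rank bound of Pelleriti and Pokutta, has rational data of polynomial length and gives the same conclusion for semidefinite descriptions of size below $2^{cn}$. The constraints are strongly asymmetric: the origin is extremely close to their boundary in the first family and lies on it in the second.

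## 1 Introduction

The maximal control invariant set of a constrained linear system collects the states from which the constraints can be met forever [4,5]. Its facets are usually too many to list. One therefore settles for a smaller invariant set, or describes the set implicitly with auxiliary variables.

Fiacchini and Alamir [8] do both. A linear program certifies that a seed polytope can be steered back into itself in $N$ steps. The resulting invariant set is represented by a linear system of size quadratic in $N$. The constraint sets must contain the origin, but need not be symmetric. Other implicit representations appear in [1]. It is natural to hope that a better seed, a sharper inclusion test or a better lifting would give a much shorter description of a set that is still reasonably large.

The negative results we know of do not exclude this. Verifying control invariance of a given polytope is coNP-complete, which makes exact computation of the maximal set hard [16]. Some convex bodies are poorly approximated by all projections of polytopes with few facets [12]. That obstruction comes from the shape of the body, and John's theorem limits the loss to a factor depending on the dimension.

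This paper shows that invariance itself can cause an arbitrarily large loss. In our examples the maximal control invariant set is a polytope within $\delta$ of the cube $[0,1]^n$, so its shape is easy to approximate. Nevertheless, no control invariant set with a short description contains a single point farther than $\delta$ from the origin in the maximum norm.

- In Theorem 2, short means fewer than $N/300$ linear inequalities, where $N$ is a horizon at which the method of [8] returns the maximal set. The quadratic size in [8] can be made linear (Lemma 1), so the optimal order in $N$ is determined.
- In Theorem 3, short means a semidefinite description of size below $2^{cn}$. The data can have length polynomial in $n$ and $\ln(1/\delta)$.

These are unconditional bounds on description size, and they allow arbitrary real coefficients. They concern equilibria on, or extremely close to, the boundary of the constraints; see Remark 2.

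The link between invariant cones and nonnegative factorizations of Hankel matrices comes from positive realization theory [3,13]. The link between lifted descriptions and factorizations is due to Yannakakis [17] and, in the semidefinite case, to [9]. We add two ingredients. One is a system in which every trajectory starting away from the origin reproduces essentially the same prescribed Hankel matrix. The other is a periodic Hankel matrix with polylogarithmic rank and with nonnegative rank proportional to its order.

**Notations.** We write $\mathbb N_p=\{1,\dots,p\}$ and $\mathcal B^n=[-1,1]^n$. The convex hull is $\mathrm{co}$, the vector of ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual ones, induced in the case of matrices. The plane rotation by the angle $\phi$ is $\mathrm{Rot}(\phi)$.

## 2 Problem formulation and preliminary results

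Consider
$$x^+=Ax+Bu,\qquad x\in X\subseteq\mathbb R^n,\quad u\in U, \tag{1}$$
where $X$ and $U$ are polytopes containing the origin. A trajectory is *admissible* if it satisfies these constraints. A set $P\subseteq X$ is *control invariant* if each $x\in P$ has an input $u\in U$ with $Ax+Bu\in P$. The largest such set, $\Sigma$, consists of the initial states of infinite admissible trajectories.

Let $Q_k(\Omega)$ be the set of states from which an admissible trajectory is in $\Omega$ at time $k$. The method of [8] looks for a seed $\Omega$ with
$$\Omega\subseteq Q_N(\Omega) \tag{2}$$
and returns $\bar Q_N(\Omega)=\mathrm{co}\bigcup_{k=1}^NQ_k(\Omega)$.

A set has *linear size* at most $R$ if it is a projection of a polyhedron defined by $R$ inequalities. It has *semidefinite size* at most $R$ if it is a projection of the solution set of a linear matrix inequality of order $R$. Equations and auxiliary variables are not counted. Semidefinite size never exceeds linear size.

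The following elementary bounds are the benchmark for our results.

**Lemma 1.** *Let $X,U,\Omega$ be polytopes containing the origin, given by $n_f,n_g,n_h$ inequalities.*

*(a) If (2) holds, then $\bar Q_N(\Omega)$ is contained in a control invariant set of linear size at most $N(n_h+n_f+n_g+2)$.*

*(b) Every point of $Q_N(\{0\})$ belongs to a control invariant set of linear size at most $N+1$.*

**Proof.** (a) Put $P_0=\Omega$ and $P_k=Q_1(\mathrm{co}(\Omega\cup P_{k-1}))$. By induction, $Q_k(\Omega)\subseteq P_k\subseteq P_{k+1}$ for $k\ge1$. Thus the convex set $P_N$ contains $\bar Q_N(\Omega)$. By (2) it also contains $\mathrm{co}(\Omega\cup P_{N-1})$, so it is control invariant.

The set $P_1$ needs at most $n_h+n_f+n_g$ inequalities. At each later step, Balas' formulation of the convex hull [2] adds at most $n_h+2$ inequalities, and $Q_1$ adds $n_f+n_g$.

(b) Take the convex hull of the $N+1$ states of an admissible trajectory ending at the origin. ∎

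We ask whether much smaller sizes suffice for systems whose maximal set has a very simple shape. Call (1) *$\delta$-cubic* if $A$ is nonsingular, $(A,B)$ is controllable with one input, $X$ is a box, $U$ is an interval, and $\Sigma$ is a polytope with
$$[0,1]^n\subseteq\Sigma\subseteq X\subseteq[-\delta,1]^n .$$

### 2.1 Factorization ranks

The nonnegative rank $\mathrm{rank}_+M$ is the least number of nonnegative rank-one matrices summing to $M$. The semidefinite rank $\mathrm{rank}_{\rm psd}M$ is the least order of positive semidefinite matrices $V_i,W_j$ with $M_{ij}=\mathrm{tr}(V_iW_j)$. Neither rank increases when the rows, or the columns, are replaced by nonnegative combinations of them.

**Lemma 2** ([17], [9]; see also [6]). *Take finitely many points $x_j\in P$ and affine functions $\varphi_i$ that are nonnegative on $P$. If $P$ has linear size at most $R$, then $\mathrm{rank}_+[\varphi_i(x_j)]\le R+1$. The same holds for semidefinite size and $\mathrm{rank}_{\rm psd}$.*

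## 3 Rank condition for control invariance

We now turn a Hankel matrix into a constrained system. The starting data are as follows.

**Assumption 1.** The matrix $S\in\mathbb R^{d\times d}$ is $\rho$ times an orthogonal matrix, with $1/2\le\rho\le1$. The vectors $a,b\in\mathbb R^d$ and the integer $p$ satisfy:

(a) $a^TS^tb\ge-1/2$ for all $t\ge1$;

(b) the origin is interior to $C=\mathrm{co}\{S^tb:t\in\mathbb N_p\}$.

The associated Hankel matrix is
$$M=\Big[\,1+\tfrac12a^TS^{s+t}b\,\Big]_{s,t\in\mathbb N_p}. \tag{3}$$

Fix $\delta\in(0,1)$ and an integer $L\ge\max\{1,|a|,|b|\}$ such that $C$ contains the ball of radius $1/L$ about the origin. Put
$$n=d+2,\qquad \eta=\frac1{100L^4},\qquad\gamma=\frac{\delta}{2n}.$$
Define coordinates $Tx=(\sigma,z,e)\in\mathbb R\times\mathbb R^d\times\mathbb R$ by
$$\sigma=\mathbf 1^Tx,\qquad z=\sigma b+\eta\,(x_3,\dots,x_n),\qquad e=x_1-\sigma-a^Tz. \tag{4}$$
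The map $T$ is invertible, since one recovers $x_3,\dots,x_n$, then $x_1$, then $x_2$. Its purpose is to make $z/\sigma$ close to $b$ on the whole nonnegative orthant.

Let
$$\bar A=T^{-1}\mathrm{diag}(1,S,-\eta)\,T,\qquad A=\lambda\bar A,\qquad B=-T^{-1}(1,\eta b,\eta), \tag{5}$$
$$X=[-\mu,1]\times[-\gamma,1]^{n-1},\qquad U=[-\mu,1], \tag{6}$$
where
$$0<\lambda\le\min\Big\{\frac{\gamma}{\|\bar A\|_\infty},\frac{\eta\delta}{18}\Big\},\qquad 0\le\mu\le\lambda^{2p+1}. \tag{7}$$
Then $\|A\|_\infty\le\gamma$. Since $1$ is an eigenvalue of $\bar A$, also $\mu\le\lambda\le\gamma\le1/2$. In the new coordinates the dynamics is
$$\sigma^+=\lambda\sigma-u,\qquad z^+=\lambda Sz-\eta bu,\qquad e^+=-\lambda\eta e-\eta u .$$

**Theorem 1.** *Under Assumption 1, the system (5)–(7) is controllable, $A$ is nonsingular, and the following hold.*

*(i) $[0,1]^n\subseteq\Sigma$.*

*(ii) A control invariant set not contained in $\delta\mathcal B^n$ has linear size at least $\mathrm{rank}_+M-3$ and semidefinite size at least $\mathrm{rank}_{\rm psd}M-3$.*

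*(iii) If $\mu=\lambda^{2p+1}$ and $\lambda$ is small enough, then $\Sigma=Q_N(\{0\})$ for all $N\ge2p+n+1$.*

*(iv) If $\mu=0$ and $\rho<1$, then $\Sigma$ is a polytope.*

*In cases (iii) and (iv) the system is therefore $\delta$-cubic.*

**Proof.** Nonsingularity is clear. By Assumption 1(b), the pair $(S,b)$ is controllable. The number $1$ is not an eigenvalue of $S$, because a left eigenvector would give a linear function constant on $C$. Nor is $-\eta$, because $\eta<\rho$. The three diagonal blocks in (5) thus have disjoint spectra, and $(A,B)$ is controllable.

*Free response.* The first coordinate of $A^tx$ is $\lambda^t\ell_t(x)$, where
$$\ell_t(x)=\sigma+a^TS^tz+(-\eta)^te .$$
If $\|x\|_1\le3\sigma$, then
$$|z-\sigma b|\le3\eta\sigma,\qquad |e|\le6L^2\sigma,\qquad 0\le\ell_t(x)\le3L^2\sigma\quad(t\ge1). \tag{8}$$
The first bound follows from (4), and the second from $|e|\le(4+L^2+3\eta L)\sigma$. For the third, $\ell_t(x)$ differs from $\sigma(1+a^TS^tb)$ by at most $(3\eta L+6\eta L^2)\sigma\le0.09\sigma$, and $1/2\le1+a^TS^tb\le1+L^2$.

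*Effect of the input.* Consider an admissible trajectory $x(t)$ with inputs $u_t$. Write $Tx(t)=(\sigma_t,z_t,e_t)$ and $\nu_t=\sum_{j<t}\lambda^{t-1-j}|u_j|$. Since $u_j\ge|u_j|-2\mu$ and $\lambda\le1/2$,
$$\begin{gathered}
-\nu_t\le\sigma_t-\lambda^t\sigma_0\le4\mu-\nu_t,\\
|z_t-\lambda^tS^tz_0|\le\eta L\nu_t,\qquad |e_t-(-\lambda\eta)^te_0|\le\eta\nu_t .
\end{gathered} \tag{9}$$
The first coordinate of $x(t)$ is $\sigma_t+a^Tz_t+e_t$, and it is at least $-\mu$. As $\eta(L^2+1)\le1/2$, we obtain
$$0\le\nu_t\le2\lambda^t\ell_t(x(0))+10\mu . \tag{10}$$

*(i)* Let $x\in[0,1]^n$ and apply the zero input. All later states lie in $\gamma\mathcal B^n$. Their first coordinates are nonnegative by (8), so they lie in $X$.

*(ii)* Let $P$ be control invariant and of size $R$, in either sense. Define
$$P'=\{(w,z):\ (\sigma,z,e)\in TP\text{ and }w\ge\sigma+|e|+5\mu\lambda^{-p}\text{ for some }\sigma,e\}.$$
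This set has size at most $R+2$. Every point of $P$ starts an admissible trajectory, so (10) gives
$$w+a^TS^sz\ge0\quad\text{on }P',\qquad s\in\mathbb N_p. \tag{11}$$

Suppose that $x(0)\in P\setminus\delta\mathcal B^n$. Its positive coordinates sum to more than $\delta$, while its negative ones have total magnitude at most $n\gamma=\delta/2$. Hence $\sigma_0>\delta/2$ and $\|x(0)\|_1\le3\sigma_0$, and (8) applies.

Follow an admissible trajectory inside $P$, and put $\tau_t=\lambda^t\sigma_0$ for $t\in\mathbb N_p$. By (7),
$$\mu\le\mu\lambda^{-p}\le\lambda^{p+1}\le\eta\tau_t/9 .$$
Then (8) and (10) give $\nu_t\le7L^2\tau_t$. Substituting in (9), we find $|e_t|\le13L^2\eta\tau_t$ and
$$\sigma_t+|e_t|+5\mu\lambda^{-p}\le(1+14L^2\eta)\tau_t\le\tfrac32\tau_t .$$
Thus $(\frac32\tau_t,z_t)\in P'$. Write $\zeta_t=z_t/\tau_t$. Apply Lemma 2 to these points and the functions (11), and rescale the columns. It follows that
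$$M'=\Big[\,1+\tfrac23a^TS^s\zeta_t\,\Big]_{s,t\in\mathbb N_p}$$
has the corresponding rank at most $R+3$.

From (8) and (9) we also have
$$|\zeta_t-S^tb|\le3\eta+7L^3\eta\le\frac1{10L}.$$
The support function of $C$ satisfies $h_C(\xi)\ge|\xi|/L$. Therefore, for every $\xi$,
$$\max_t\xi^T\zeta_t\ge h_C(\xi)-\frac{|\xi|}{10L}\ge\tfrac34h_C(\xi).$$
So each $\frac34S^tb$ is a convex combination of $\zeta_1,\dots,\zeta_p$. Each column of $M$ is then a convex combination of columns of $M'$, which proves (ii).

*(iii)* In this step the implied constants do not depend on $\lambda$. Choose $K$ with $(\bar A+BK)^n=0$. From a point of $\Sigma$, follow an admissible trajectory for $2p+1$ steps. By (9) and (10), the state reached is $O(\mu)$.

Now apply $u=\lambda Kx$, whose closed-loop matrix is $\lambda(\bar A+BK)$. The next $n$ inputs and states are $O(\lambda\mu)$, hence admissible for small $\lambda$, and the last state is zero. Thus $\Sigma\subseteq Q_N(\{0\})$. The reverse inclusion always holds.

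*(iv)* By (10) in one direction and the zero input in the other,
$$\Sigma=\{x\in X:\ \sigma+y_t^T(z,e)\ge0\ \text{ for all }t\ge0\},$$
where $y_t=(E^T)^t(a,1)$ and $E=\mathrm{diag}(S,-\eta)$.

A small negative multiple of $Sb$ lies in $C$. Hence $r(S)b=0$ for a polynomial $r$ with nonnegative coefficients and $r(0)>0$. Controllability gives $r(S)=0$, so $(s+\eta)r(s)$ annihilates $E$. Each $-y_t$ is therefore a nonnegative combination of later vectors $y_j$.

Consequently, the convex hull of finitely many $y_t$ contains a neighborhood of zero in the span of all of them. Since $y_t\to0$, all but finitely many of the inequalities are redundant. ∎

## 4 Examples

It remains to find data for which the matrix (3) has a large factorization rank while $d$ is small.

### 4.1 Example 1

The first example gives the optimal dependence on the horizon. It needs a matrix whose nonnegative rank is proportional to its order. For comparison, Kwan, Sauermann and Zhao [11] construct $p\times p$ matrices of rank $p^{o(1)}$ and nonnegative rank $p^{1-o(1)}$.

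The proof below is a hyperplane separation argument, as in [15]. The idea of bounding Fourier coefficients of the nonnegative factors appears in [7]. Here that bound comes from the following case of the restricted isometry theorem of Haviv and Regev [10].

*For large $p$ and $k\le p$, there is $q=O(k\ln^2k\,\ln p)$ with the following property. If $\omega_1,\dots,\omega_q$ are independent and uniform in $\mathbb Z_p$, then with probability tending to one the matrix $\Phi_{js}=q^{-1/2}\exp(2\pi i\omega_js/p)$ satisfies*
$$|\Phi v|^2\le2|v|^2\quad\text{for all $v$ with at most $k$ nonzero entries.} \tag{12}$$

**Lemma 3.** *For every large prime $p$, there are data satisfying Assumption 1 with $d+2\le\ln^5p$ and $\mathrm{rank}_+M\ge p/128$.*

**Proof.** Take $k=\lceil\ln^{6/5}p\rceil$. Then $q=o(k^2)$, so $k\ge16\sqrt{2q}$ for large $p$. The probability that $\sum_jn_j\omega_j=0$ in $\mathbb Z_p$ for some integers with $0<\sum_j|n_j|\le4$ is at most $(2q+1)^4/p$, which tends to zero. Fix frequencies that satisfy (12) and have no such relation.

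Let $\mathbb E$ denote the average over $t\in\mathbb Z_p$. A function $G(t)=\mathrm{Re}\sum_jc_j\exp(2\pi i\omega_jt/p)$ has the same first four moments as if its $q$ phases were independent and uniform. In particular,
$$\mathbb EG=\mathbb EG^3=0,\qquad\mathbb EG^2=\tfrac12\sum_j|c_j|^2,\qquad\mathbb EG^4\le3(\mathbb EG^2)^2. \tag{13}$$

*Construction.* Put
$$g(t)=\sqrt{2/q}\,\sum_{j=1}^q\cos(2\pi\omega_jt/p),\qquad \psi=\frac{(1+g)^2-2}{4}.$$
Then $\mathbb Eg^2=1$, $\mathbb E\psi=0$ and $\psi\ge-1/2$. Expanding the square gives
$$\psi(t)=\sum_{\omega\in\Gamma}\psi_\omega\cos(2\pi\omega t/p),$$
where $\Gamma\subseteq\mathbb N_{(p-1)/2}$ has at most $q^2+q$ elements.

Let $S$ be block diagonal with blocks $\mathrm{Rot}(2\pi\omega/p)$, $\omega\in\Gamma$. Let $b$ and $a$ have the blocks $(1,0)$ and $(\psi_\omega,0)$. Then $a^TS^tb=\psi(t)$, which gives Assumption 1(a). For $\xi\ne0$, the sequence $\xi^TS^tb$ is nonzero and has mean zero, so it takes a positive value. This gives Assumption 1(b). For large $p$ we have $d+2\le2q^2+2q+2\le\ln^5p$.

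*Separation.* We have $M_{st}=h(s+t)$ with $h=1+\psi/2$. By (13),
$$\mathbb Eh=1,\qquad\mathbb E(gh)=\tfrac14,\qquad\mathbb Eh^2\le1+\tfrac3{32}\le\tfrac43 .$$
For $W_{st}=g(s+t)-1/8$, this gives $\sum_{s,t}W_{st}M_{st}=p^2/8$. The lemma therefore follows from the claim that
$$\alpha^TW\beta\le16p\quad\text{whenever }\alpha,\beta\ge0\text{ and }\alpha\beta^T\le M\text{ entrywise.} \tag{14}$$

We may assume $\alpha,\beta\neq0$. A probability vector with entries at most $1/j$ is a convex combination of uniform distributions on $j$ points. Hence (12) implies, for $v\ge0$ and $j\in\mathbb N_k$,
$$\|v\|_1\ge j\|v\|_\infty\quad\Longrightarrow\quad|\Phi v|^2\le2\|v\|_1^2/j. \tag{15}$$
Define
$$G(t)=\sum_s\alpha_sg(s+t)=\sqrt2\,\mathrm{Re}\sum_j(\Phi\alpha)_j\exp(2\pi i\omega_jt/p),$$
so that $\alpha^TW\beta=\sum_t\beta_t\big(G(t)-\|\alpha\|_1/8\big)$.

Suppose first that $\|\alpha\|_1\ge k\|\alpha\|_\infty$ and $\|\beta\|_1\ge k\|\beta\|_\infty$. By the Cauchy–Schwarz inequality and (15),
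$$\sum_t\beta_tG(t)\le\sqrt{2q}\,|\Phi\alpha|\,|\Phi\beta|\le\frac{2\sqrt{2q}}k\|\alpha\|_1\|\beta\|_1\le\tfrac18\|\alpha\|_1\|\beta\|_1 .$$
Thus $\alpha^TW\beta\le0$.

Otherwise, since $M$ and $W$ are symmetric, we may assume $\|\alpha\|_1<k\|\alpha\|_\infty$. Rescale the two vectors, keeping their product, so that $\|\alpha\|_\infty=\alpha_{s_0}=1$. Then $\beta_t\le h(s_0+t)$. Put $\kappa=\|\alpha\|_1\ge1$. From (15) with $j=\lfloor\kappa\rfloor\ge\kappa/2$,
$$\mathbb EG^2=|\Phi\alpha|^2\le4\kappa .$$
Using $G-\kappa/8\le2G^2/\kappa$ and then (13), we get
$$\alpha^TW\beta\le\frac{2p}\kappa\,\mathbb E\big[h(s_0+t)G(t)^2\big]\le\frac{2p}\kappa\sqrt{\tfrac43}\,\sqrt3\;\mathbb EG^2\le16p .$$
This proves (14). ∎

**Theorem 2.** *For every sufficiently large $N$ and every $\delta\in(0,1)$, there is a $\delta$-cubic system with $n\le\ln^5N$ states, with the origin interior to $X$ and $U$, and with $\Sigma=Q_N(\{0\})$, such that every control invariant set of linear size less than $N/300$ is contained in $\delta\mathcal B^n$.*

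**Proof.** By the prime number theorem, there is a prime $p\in[0.48N,0.49N]$. Apply Theorem 1, in case (iii), to the data of Lemma 3. For large $N$ we have $2p+n+1\le N$ and $p/128-3\ge N/300$. ∎

By Lemma 1(b), the bound is sharp up to its constant. For every $x\in\Sigma\setminus\delta\mathcal B^n$, the least linear size of a control invariant set containing $x$ lies between $N/300$ and $N+1$.

### 4.2 Example 2

The second example covers semidefinite descriptions and controls the length of the data. It uses the following result of Pelleriti and Pokutta.

**Lemma 4** ([14, Main Theorem 2]). *There is $c_0>0$ such that, for infinitely many $m$, there are $k\le3m$, distinct three-element sets $J_1,\dots,J_m\subseteq\mathbb N_k$ and signs $\epsilon_j$ for which*
$$F(\chi)=\frac1m\sum_{j=1}^m\epsilon_j\prod_{i\in J_j}\chi_i$$
*satisfies $|F|\le1/32$ on $\{-1,1\}^k$ and*
$$\mathrm{rank}_{\rm psd}\big[\,1+2F(\chi_1\chi'_1,\dots,\chi_k\chi'_k)\,\big]_{\chi,\chi'\in\{-1,1\}^k}\ge2^{c_0m}.$$

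The statement in [14] concerns $m$ parity equations, of which an assignment violates the fraction $(1-F)/2$. We take the guaranteed violated fraction to be $31/64$ and the fraction to be certified to be $1/4$. The slack matrix is then $[(1-2F)/4]$, and a semidefinite factorization of it is a formulation in the sense of [14]. Since $F$ is odd, this gives the form above.

**Theorem 3.** *There is $c>0$ such that the following holds for infinitely many $n$ and every $\delta\in(0,1)$. There is a $\delta$-cubic system with $n$ states for which every control invariant set of semidefinite size less than $2^{cn}$ is contained in $\delta\mathcal B^n$. The system can be chosen to have either one of these properties:*

*(a) the origin is on the boundary of $X$ and $U$, and all data are rational with total bit length polynomial in $n$ and $\ln(1/\delta)$;*

*(b) the origin is interior to $X$ and $U$, and $\Sigma=Q_N(\{0\})$ for $N=2^{3n}$.*

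**Proof.** Take $F$ from Lemma 4 with $m$ large. For $\phi\in\mathbb R^k$, let $\Theta(\phi)$ be the orthogonal matrix of order $d=8m$ with diagonal blocks
$$\bigotimes_{i\in J_j}\mathrm{Rot}(\phi_i),\qquad j\in\mathbb N_m .$$
Then $\Theta(\phi)\Theta(\phi')=\Theta(\phi+\phi')$. Let every block of $b$ be $(1,0)^{\otimes3}$, and let the $j$-th block of $a$ be $(16\epsilon_j/m)(1,0)^{\otimes3}$. This gives
$$a^T\Theta(\phi)b=16F(\cos\phi_1,\dots,\cos\phi_k). \tag{16}$$
Set
$$\theta_i=2\arctan(200^{-i}),\qquad p=8\cdot200^k,\qquad\rho=1-\frac1{4p},\qquad S=\rho\,\Theta(\theta). \tag{17}$$
Lemma 5 in the Appendix shows that
$$\tfrac12\Theta(\phi)\in\mathrm{co}\{S^t:t\in\mathbb N_p\}\quad\text{for every }\phi. \tag{18}$$

Since $F$ is multilinear, $|F|\le1/32$ on $[-1,1]^k$. Thus (16) gives Assumption 1(a).

The coordinates of $\Theta(\phi)b$ are distinct products of three sines or cosines. They are orthogonal on the torus, each with mean square $1/8$. They all change sign under $\phi\mapsto\phi+\pi\mathbf 1$. Hence $\max_\phi\xi^T\Theta(\phi)b\ge|\xi|/\sqrt8$ for every $\xi$. By (18), $C$ contains the ball of radius $1/6$. So Assumption 1(b) holds, and we may take $L=n=8m+2$.

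By (18), convex combinations of the rows and of the columns of $M$ produce
$$\Big[\,1+\tfrac18a^T\Theta(\phi)\Theta(\phi')b\,\Big]_{\phi,\phi'\in\{0,\pi\}^k}.$$
By (16), this is the matrix of Lemma 4. Therefore $\mathrm{rank}_{\rm psd}M\ge2^{c_0m}$, and Theorem 1(ii) gives the size bound.

For (a), take $\mu=0$ and use Theorem 1(iv). Decreasing $\delta$ by at most a factor two, we may assume that it is a power of $1/2$. The sines and cosines of the $\theta_i$, and the number $\rho$, are rational with $O(n)$ bits. Hence $T$, $\bar A$ and $B$ are rational of polynomial length. Let $\lambda$ be the largest power of $1/2$ allowed by (7).

For (b), use Theorem 1(iii). Since $200^k\le2^{23m}$, we have $2p+n+1\le2^{3n}$. ∎

**Remark 1.** Apply the method of [8] to either example, with any horizon $N'$ and any polytopic seed containing the origin and given by $n_h$ inequalities. Let (2) be checked by any valid test, even an exact one. By Lemma 1(a), the output lies in $\delta\mathcal B^n$ whenever $N'(n_h+2n+4)$ is below the threshold of the theorem.

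The output then has at most a fraction $(2\delta)^n$ of the volume of $\Sigma$. The ratio $r_\Omega/r_\Sigma$, used in [8] to measure conservatism along rays, is at most $\delta$ on every ray in the nonnegative orthant. On the other hand, in Theorems 2 and 3(b), the seed $\{0\}$ with horizon $N$ returns $\Sigma$ exactly.

**Remark 2.** When the origin is interior, the margin $\mu=\lambda^{2p+1}$ is at most exponentially small in $p$. A very small margin is necessary for these plants. Suppose that $0<\mu\le\gamma$ in (6), and let $t_0=\lceil\ln\mu/\ln\gamma\rceil$. The convex hull of $\mu\mathcal B^n$ and the sets $A^t[0,1]^n$, $0\le t<t_0$, is control invariant and contains the cube. Its linear size is $O(nt_0)$. No claim is made here for symmetric constraints, or for an equilibrium well inside the constraints.

## 5 Conclusions

The quadratic dependence on the horizon in the representation of [8] can be reduced to a linear one, for an invariant set at least as large. Under the assumptions of that paper, no description of size sublinear in $N$ can be guaranteed, even with polylogarithmically many states and even if the set only has to contain one point away from the origin. With the equilibrium on the boundary of the constraints, polynomially long data can force exponentially large linear and semidefinite descriptions. In all these examples a cube approximates the maximal set as closely as desired, so the cost comes from the requirement of invariance.

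## A Appendix

**Lemma 5.** *The data (17) satisfy (18).*

**Proof.** We first show that for every $\phi$ there is $t\in\mathbb N_p$ such that $t\theta$ is within $1/9$ of $\phi$ in each coordinate, modulo $2\pi$. Note that $200^{-i}\le\theta_i\le2\cdot200^{-i}$.

Choose integers $t_k,t_{k-1},\dots,t_1$ in this order, with $1\le t_i\le\lceil2\pi/\theta_i\rceil\le7\cdot200^i$, so that $(t_i+\dots+t_k)\theta_i$ is within $\theta_i$ of $\phi_i$ modulo $2\pi$. Their sum $t$ is at most $p$. The error of $t\theta$ in coordinate $i$ is at most
$$\theta_i\Big(1+\sum_{l<i}t_l\Big)\le2\cdot200^{-i}\cdot8\cdot200^{i-1}<\frac19 .$$

Now let $\Lambda$ be a real linear functional on matrices, and put $f(\phi)=\Lambda(\Theta(\phi))$. Since $f(\phi+\pi\mathbf 1)=-f(\phi)$, we have $\max f=\max|f|$. The function $s\mapsto f(\phi+sv)$ is a trigonometric sum with frequencies of magnitude at most $3\|v\|_\infty$. Bernstein's inequality gives
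$$|f(\phi+v)-f(\phi)|\le3\|v\|_\infty\max f .$$

Approximating a maximizer of $f$ as above, we find $t\in\mathbb N_p$ with $f(t\theta)\ge\frac23\max f$. Since $\rho^t\ge3/4$,
$$\Lambda(S^t)=\rho^tf(t\theta)\ge\tfrac12\max f\ge\Lambda\big(\tfrac12\Theta(\phi)\big)\quad\text{for every }\phi .$$
Thus no linear functional strictly separates $\frac12\Theta(\phi)$ from $\mathrm{co}\{S^t:t\in\mathbb N_p\}$. ∎
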